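\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bA}{\mathbf A}
\newcommand{\bS}{\mathbf S}
\newcommand{\bI}{\mathbf I}
\newcommand{\bb}{\mathbf b}
\newcommand{\bd}{\mathbf d}
\newcommand{\br}{\mathbf r}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bzero}{\mathbf 0}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short proof of the relation among S$^3$LQ, S$^3$CG, and Craig's method for shifted skew-symmetric linear systems}
\author{Claude}
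\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a real linear system with matrix $\alpha\bI+\bS$, where $\alpha\neq0$ and $\bS$ is skew-symmetric, Du et al. [arXiv:2307.16460] showed that iterates $2j$ and $2j+1$ of the SYMMLQ-type method S$^3$LQ, iterate $2j$ of the Galerkin method S$^3$CG, and iterate $j$ of Craig's method coincide, in exact arithmetic and with zero initial approximations. We give a proof of a few lines, directly from the conditions that define the iterates. It adapts an argument of Eisenstat for the unshifted case, and needs no Lanczos process, matrix factorization, or optimality theorem. The error minimization properties of S$^3$LQ and of the even S$^3$CG iterates are consequences. In the same setting we prove that, before termination, $2j$ steps of the minimum residual method give a strictly smaller residual than $j$ steps of LSQR, as Du et al. observed numerically. We also recover their pseudoinverse results for $\alpha=0$, for the Galerkin method on consistent systems and for the minimum residual method on arbitrary systems.
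\end{abstract}

\section{Introduction}

This note deals with Krylov subspace methods for the real linear system
$$\bA\bx=\bb,\qquad \bA=\alpha\bI+\bS\in\mathbb R^{n\times n},\qquad \bS^\top=-\bS,\qquad \bb\neq\bzero.$$
If $\alpha=0$, then $\bA$ is skew-symmetric and may be singular, and the target is the pseudoinverse solution $\bA^\dag\bb$. If $\alpha\neq0$, then $\bA$ is called shifted skew-symmetric and is nonsingular. All statements below assume exact arithmetic and zero initial approximations.

For nonsingular skew-symmetric systems, Greif and Varah \cite{greif2009} derived a Galerkin method and a minimum residual method, named S$^2$CG and S$^2$MR in \cite{du2023}. Their even iterates are those of Craig's method (CRAIG) \cite{craig1955} and of LSQR \cite{paige1982}, respectively. Eisenstat \cite{eisenstat2015} proved this by separating even and odd powers of $\bA$, and Greif et al. \cite{greif2016} proved it by comparing the Lanczos and Golub--Kahan processes. Du et al. \cite[Propositions 2 and 3]{du2023} carried these equivalences over to singular systems, consistent ones in the case of S$^2$CG.

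For shifted skew-symmetric systems, Du et al. \cite{du2023} studied the analogues S$^3$CG, S$^3$MR, and S$^3$LQ of CG, MINRES, and SYMMLQ \cite{paige1975}. Their central result \cite[Theorems 7 and 11]{du2023} is the chain of identities
\begin{equation}\label{chain}
\bx_{2j}^{\rm L}=\bx_{2j+1}^{\rm L}=\bx_{2j}^{\rm G}=\bx_j^{\rm CRAIG},\qquad j\geq1,
\end{equation}
where L refers to S$^3$LQ and G to S$^3$CG. They deduce the last equality from an orthogonality lemma and an optimality theorem for the method of Concus, Golub, and Widlund, quoted from \cite{eisenstat1983,hageman1980,szyld1993}. For the first two equalities they factor the Lanczos matrix by Givens rotations, show by induction that a subdiagonal of the factor vanishes, and follow the resulting zeros through the recurrences of both methods.

Our contributions are the following. (i) We prove \eqref{chain} by checking that the CRAIG point meets the definitions of the other three points. The whole proof consists of Lemmas \ref{parity} and \ref{craig} and the two paragraphs after Theorem \ref{main}, and it quotes no earlier result. (ii) We obtain the optimality theorem for the even S$^3$CG iterates, and the one for S$^3$LQ \cite[Theorem 9]{du2023}, as a corollary of this proof. (iii) For $\alpha\neq0$, we show that the residual inequality between S$^3$MR and LSQR in \cite[Proposition 8]{du2023} is strict before termination. (iv) We reprove the singular skew-symmetric results by the same means.

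Section 2 defines the iterates and contains the two lemmas. Section 3 treats $\alpha=0$. Section 4, which does not depend on section 3, treats $\alpha\neq0$ and proves \eqref{chain}. An example is given in section 5, and section 6 concludes.

{\it Related research}. The closest argument to ours is that of Eisenstat \cite[Lemma 1 and Theorem 2]{eisenstat2015}, for $\alpha=0$ and nonsingular $\bA$. Lemma \ref{parity} is his, and so is the idea of testing the CRAIG and LSQR points against the conditions of the other methods. Du et al. \cite[Lemma 6]{du2023} extended his lemma to $\alpha\neq0$ and used it to compare two minimization problems. We add two observations. First, the shift destroys the parity of the CRAIG point but not that of its residual, so Eisenstat's original lemma is enough. Second, the vector $\by$ in Craig's representation $\bx=\bA^\top\by$ is a Lagrange multiplier for the two problems that define $\bx_{2j}^{\rm L}$ and $\bx_{2j+1}^{\rm L}$.

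The Galerkin method for $\alpha\neq0$ goes back to Concus and Golub \cite{concus1976} and Widlund \cite{widlund1978}. Hageman, Luk, and Young \cite{hageman1980} related it to CG applied to a two-step iteration; see \cite{higgins2026} for recent work on its convergence. Minimum residual methods appear in \cite{rapoport1978,jiang2007,idema2023}. Freund \cite{freund1990} studied Galerkin, minimum residual, and minimum error methods for Hermitian matrices with an imaginary shift, a class that contains $\sqrt{-1}\,\bA$. Du, Fan, and Wang \cite{du2024} gave another derivation of the pseudoinverse property of S$^2$MR, from a lifting formula and the zero pattern of the Lanczos matrix.

{\it Notation}. The Euclidean norm is written $\|\cdot\|_2$, and $\bA^\dag$ is the Moore--Penrose inverse. For a square matrix $\mathbf M$, we put $\cK_k(\mathbf M,\bv)=\spa\{\bv,\mathbf M\bv,\ldots,\mathbf M^{k-1}\bv\}$ and $\cK_0(\mathbf M,\bv)=\{\bzero\}$.

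\section{Preliminaries}

\subsection{Krylov subspaces and iterates}

A Krylov subspace does not change when its matrix is shifted or multiplied by a nonzero scalar. Since $\bA\bA^\top=\alpha^2\bI-\bS^2$, we have
\begin{align*}
\cK_k&:=\cK_k(\bA,\bb)=\spa\{\bb,\bS\bb,\ldots,\bS^{k-1}\bb\},\\
\cE_j&:=\cK_j(\bA\bA^\top,\bb)=\spa\{\bb,\bS^2\bb,\ldots,\bS^{2j-2}\bb\}.
\end{align*}
Thus $\cE_j\subseteq\cK_{2j-1}$ for $j\geq1$, and both $\bA$ and $\bA^\top$ map $\cK_k$ into $\cK_{k+1}$. Let $\ell=\dim\cK_n$. The vectors $\bb,\bA\bb,\ldots,\bA^{\ell-1}\bb$ are linearly independent, and $\cK_k=\cK_\ell$ for $k\geq\ell$.

As in \cite{du2023}, the iterates are specified by the following conditions. The algorithms given there are implementations of these conditions and will not be needed.
\begin{itemize}
\item S$^2$CG and S$^3$CG: $\bx_k^{\rm G}$ is the vector $\bx\in\cK_k$ with $\bb-\bA\bx\perp\cK_k$.
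\item S$^3$LQ ($k\geq2$): $\bx_k^{\rm L}$ is the shortest vector $\bx\in\cK_k$ with $\bb-\bA\bx\perp\cK_{k-1}$.
\item S$^2$MR and S$^3$MR: $\bx_k^{\rm M}$ minimizes $\|\bb-\bA\bx\|_2$ over $\cK_k$.
\item CRAIG ($\bb\in\ran(\bA)$): $\bx_j^{\rm CRAIG}$ minimizes $\|\bx-\bA^\dag\bb\|_2$ over $\bA^\top\cE_j$.
\item LSQR: $\bx_j^{\rm LSQR}$ minimizes $\|\bb-\bA\bx\|_2$ over $\cK_j(\bA^\top\bA,\bA^\top\bb)=\bA^\top\cE_j$.
\end{itemize}
The CRAIG point is an orthogonal projection, so it exists and is unique. The same holds for the LSQR point, because $\bA$ is injective on $\ran(\bA^\top)$. For the other points, existence and uniqueness will come out of the proofs.

\subsection{The residual of CRAIG}

Call a vector {\it even} if it lies in $\spa\{\bb,\bS^2\bb,\bS^4\bb,\ldots\}$, and {\it odd} if it lies in $\spa\{\bS\bb,\bS^3\bb,\ldots\}$.

\begin{lemma}[Eisenstat \cite{eisenstat2015}]\label{parity}
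Even vectors are orthogonal to odd vectors.
\end{lemma}
\begin{proof}
If $p+q$ is odd, then $\bS^{p+q}$ is skew-symmetric, so $(\bS^p\bb)^\top\bS^q\bb=(-1)^p\,\bb^\top\bS^{p+q}\bb=0$.
\end{proof}

\begin{lemma}\label{craig}
Let $\alpha\in\mathbb R$, $\bb\in\ran(\bA)$, $j\geq1$, and $\bx=\bx_j^{\rm CRAIG}$. Then
$$\bx\in\bA^\top\cK_{2j-1}\subseteq\cK_{2j}\qquad\text{and}\qquad\bb-\bA\bx\perp\cK_{2j}.$$
\end{lemma}
\begin{proof}
Write $\bx=\bA^\top\by$ with $\by\in\cE_j\subseteq\cK_{2j-1}$, and let $\br=\bb-\bA\bx$. For every $\bv$,
\begin{equation}\label{dual}
\bv^\top\br=(\bA^\top\bv)^\top(\bA^\dag\bb-\bx).
\end{equation}
As $\bx$ is the orthogonal projection of $\bA^\dag\bb$ onto $\bA^\top\cE_j$, this shows that $\br$ is orthogonal to $\bb,\bS^2\bb,\ldots,\bS^{2j-2}\bb$. Moreover, $\br=\bb-(\alpha^2\bI-\bS^2)\by$ is even, so by Lemma \ref{parity} it is also orthogonal to $\bS\bb,\bS^3\bb,\ldots,\bS^{2j-1}\bb$.
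\end{proof}

If $2j\geq\ell$, then $\br$ lies in $\cK_{2j}$ and is orthogonal to it, so $\br=\bzero$. Since $\bx\in\ran(\bA^\top)$, it follows that
\begin{equation}\label{stop}
\bx_j^{\rm CRAIG}=\bA^\dag\bb\qquad\text{if }\bb\in\ran(\bA)\text{ and }2j\geq\ell.
\end{equation}

\section{Skew-symmetric linear systems}

In this section $\bA=\bS$, and $\bA$ may be singular. Put $m=\lfloor\ell/2\rfloor$. We first identify the last step of the methods; compare \cite[Theorem 1]{du2023}.

\begin{lemma}\label{grade}
Let $\alpha=0$. Then $\ell=2m$ if $\bb\in\ran(\bA)$, and $\ell=2m+1$ otherwise. In both cases $\bA$ is injective on $\cK_{2m}$.
\end{lemma}
\begin{proof}
The restriction of $\bA$ to the invariant subspace $\cK_\ell$ is skew-symmetric, so its rank is even. If $\bb\in\ran(\bA)$, then $\cK_\ell\subseteq\ran(\bA)=\nul(\bA)^\perp$. Hence $\bA$ is injective on $\cK_\ell$ and the rank is $\ell$. Otherwise $\bb\notin\bA\cK_\ell$, while $\bA\bb,\ldots,\bA^{\ell-1}\bb$ are independent. Hence $\bA$ is injective on $\cK_{\ell-1}$ and the rank is $\ell-1$.
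\end{proof}

\subsection{S$^2$CG and CRAIG}

\begin{proposition}\label{s2cg}
Let $\alpha=0$ and $\bb\in\ran(\bA)$. For every $j\geq1$, the point $\bx_{2j}^{\rm G}$ exists, is unique, and equals $\bx_j^{\rm CRAIG}$. In particular, $\bx_\ell^{\rm G}=\bA^\dag\bb$.
\end{proposition}
\begin{proof}
By Lemma \ref{craig}, $\bx=\bx_j^{\rm CRAIG}$ satisfies the Galerkin condition on $\cK_{2j}$. If $\bx+\bd$ does too, then $\bd\in\cK_{2j}$ and $\bA\bd\perp\cK_{2j}$, and skew symmetry gives $\bd\perp\bA\cK_{2j}$. Thus $\bd$ is orthogonal to both terms of $\bb=(\bb-\bA\bx)+\bA\bx$. So it is orthogonal to $\spa\{\bb\}+\bA\cK_{2j}\supseteq\cK_{2j}$, and $\bd=\bzero$. The last claim follows from Lemma \ref{grade} and \eqref{stop}.
\end{proof}

\subsection{S$^2$MR and LSQR}

\begin{proposition}\label{s2mr}
Let $\alpha=0$, with $\bb$ in $\ran(\bA)$ or not. The points $\bx_k^{\rm M}$, $k\leq2m$, are unique, and
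$$\bx_{2j}^{\rm M}=\bx_{2j+1}^{\rm M}=\bx_j^{\rm LSQR}\quad(0\leq j<m),\qquad \bx_{2m}^{\rm M}=\bx_j^{\rm LSQR}=\bA^\dag\bb\quad(j\geq m).$$
\end{proposition}
\begin{proof}
Uniqueness follows from Lemma \ref{grade}. Next we argue as in \cite{eisenstat2015}. The point $\bx=\bx_j^{\rm LSQR}$ lies in $\spa\{\bA\bb,\bA^3\bb,\ldots,\bA^{2j-1}\bb\}\subseteq\cK_{2j}$. By its normal equations, $\mathbf g=\bA^\top(\bb-\bA\bx)$ is orthogonal to this span. Also, $\mathbf g=\bA^2\bx-\bA\bb$ is odd, and so it is orthogonal to all even vectors. Therefore $\mathbf g\perp\cK_{2j+1}$, which says that $\bx$ minimizes the residual over $\cK_{2j+1}$, and hence also over $\cK_{2j}$. If $j\geq m$, then $\mathbf g\in\cK_\ell=\cK_{2j+1}$, so $\mathbf g=\bzero$. Then $\bx$ is a least-squares solution in $\ran(\bA^\top)$, that is, $\bx=\bA^\dag\bb$.
\end{proof}

Thus S$^2$MR ends with the pseudoinverse solution, at step $\ell$ for a consistent system and at step $\ell-1$ for an inconsistent one.

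\section{Shifted skew-symmetric linear systems}

From now on $\alpha\neq0$. Since $\bd^\top\bA\bd=\alpha\|\bd\|_2^2$ for every $\bd$, the matrix $\bA$ is nonsingular, and Lemma \ref{craig} applies to every right-hand side.

\subsection{S$^3$LQ, S$^3$CG, and CRAIG}

We can now prove the theorem of Du et al. \cite[Theorems 7 and 11]{du2023}.

\begin{theorem}\label{main}
Let $\bA=\alpha\bI+\bS$ be real, with $\alpha\neq0$ and $\bS^\top=-\bS$. For every $j\geq1$, the points $\bx_{2j}^{\rm L}$, $\bx_{2j+1}^{\rm L}$, and $\bx_{2j}^{\rm G}$ exist and are unique, and
$$\bx_{2j}^{\rm L}=\bx_{2j+1}^{\rm L}=\bx_{2j}^{\rm G}=\bx_j^{\rm CRAIG}.$$
\end{theorem}
\begin{proof}
Let $\bx=\bx_j^{\rm CRAIG}$. By Lemma \ref{craig}, $\bx$ satisfies the Galerkin condition on $\cK_{2j}$. If $\bx+\bd$ does too, then $\bd\in\cK_{2j}$ and $\bA\bd\perp\cK_{2j}$, so $\alpha\|\bd\|_2^2=\bd^\top\bA\bd=0$. Hence $\bx_{2j}^{\rm G}=\bx$.

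Let $k=2j$ or $k=2j+1$. By Lemma \ref{craig} again, $\bx$ satisfies the constraints that define $\bx_k^{\rm L}$, and $\bx=\bA^\top\by$ with $\by\in\cK_{k-1}$. If $\bx+\bd$ also satisfies these constraints, then $\bA\bd\perp\cK_{k-1}$, so $\bx^\top\bd=\by^\top\bA\bd=0$ and $\|\bx+\bd\|_2^2=\|\bx\|_2^2+\|\bd\|_2^2$. Hence $\bx_k^{\rm L}=\bx$.
\end{proof}

The first formula below is \cite[Theorem 9]{du2023}. The second is the optimality theorem that is taken as an input in \cite{du2023}.

\begin{corollary}\label{optimal}
Let $\alpha\neq0$. For $k\geq2$ and $j\geq1$,
$$\bx_k^{\rm L}=\argmin_{\bz\in\bA^\top\cK_{k-1}}\|\bz-\bA^{-1}\bb\|_2,\qquad
\bx_{2j}^{\rm G}=\argmin_{\bz\in\bA^\top\cK_{2j}}\|\bz-\bA^{-1}\bb\|_2.$$
\end{corollary}
\begin{proof}
By Lemma \ref{craig} and \eqref{dual}, $\bx_j^{\rm CRAIG}$ lies in $\bA^\top\cK_{2j-1}$ and its error is orthogonal to $\bA^\top\cK_{2j}$. It is therefore the orthogonal projection of $\bA^{-1}\bb$ onto each of these two subspaces. Now apply Theorem \ref{main}.
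\end{proof}

\subsection{S$^3$MR and LSQR}

The residual of LSQR is even as well. This gives the strict inequality seen in the experiments of \cite[section 5]{du2023}, with an explicit gap.

\begin{proposition}\label{strict}
Let $\alpha\neq0$, $j\geq1$, and $\br=\bb-\bA\bx_j^{\rm LSQR}$. Then
$$\|\bb-\bA\bx_{2j}^{\rm M}\|_2^2\leq\|\br\|_2^2-\frac{\alpha^2\|\br\|_2^4}{\|\bA\bb\|_2^2}.$$
If $2j<\ell$, then $\|\bb-\bA\bx_{2j}^{\rm M}\|_2<\|\br\|_2$. If $2j\geq\ell$, then $\bx_\ell^{\rm M}=\bx_j^{\rm LSQR}=\bA^{-1}\bb$.
\end{proposition}
\begin{proof}
Let $\bx=\bx_j^{\rm LSQR}\in\bA^\top\cE_j\subseteq\cK_{2j}$. As in Lemma \ref{craig}, $\br$ is even, so $(\bS\bb)^\top\br=0$. The normal equations give $\br\perp\bA\bx$, so $\bb^\top\br=\|\br\|_2^2$. Hence $(\bA\bb)^\top\br=\alpha\|\br\|_2^2$. The vector $\bx+t\bb\in\cK_{2j}$ has residual $\br-t\bA\bb$, and the choice $t=\alpha\|\br\|_2^2/\|\bA\bb\|_2^2$ yields the bound.

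If $2j<\ell$, then $\bb,\bA\bb,\ldots,\bA^{2j}\bb$ are independent, so $\bb\notin\bA\cK_{2j}$ and $\br\neq\bzero$. If $2j\geq\ell$, then $\bA^{-1}\bb\in\bA^\top\cE_j\subseteq\cK_\ell$ by \eqref{stop}, so both methods attain a zero residual.
\end{proof}

\section{An example}

The results can be checked by hand for
$$\bA=\begin{bmatrix}1&-1&0\\1&1&-1\\0&1&1\end{bmatrix},\qquad \bb=\begin{bmatrix}1\\0\\0\end{bmatrix},$$
where $\alpha=1$ and $\ell=3$. The first CRAIG point is $\frac12\bA^\top\bb=(\frac12,-\frac12,0)^\top$. Its residual $(0,0,\frac12)^\top$ is orthogonal to $\cK_2$, so it equals $\bx_2^{\rm G}$. It is also the shortest solution of the first equation of the system, and of the first two, so it equals $\bx_2^{\rm L}$ and $\bx_3^{\rm L}$. The points $\bx_1^{\rm LSQR}=(\frac25,-\frac25,0)^\top$ and $\bx_2^{\rm M}=(\frac12,-\frac13,0)^\top$ have squared residual norms $\frac15$ and $\frac16$. The bound of Proposition \ref{strict} is $\frac9{50}$, which lies between them.

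\section{Concluding remarks}

The identities \eqref{chain} rest on one fact: $\bA\bA^\top$ is a polynomial in $\bS^2$. The residual of CRAIG is therefore even, and the $j$ orthogonality conditions imposed on it bring $j$ more with them. The resulting $2j$ conditions identify the CRAIG point with one S$^3$CG point and two S$^3$LQ points.

The argument concerns the iterates and not the way they are computed. For the short recurrences, and for the relation to USYMLQ and USYMQR, we refer to \cite{du2023}. Nothing is claimed here about finite precision arithmetic.

{\small
\begin{thebibliography}{99}

\bibitem{concus1976}
P.~Concus and G.~H. Golub.
\newblock A generalized conjugate gradient method for nonsymmetric systems of linear equations.
\newblock In {\em Computing Methods in Applied Sciences and Engineering}, Lecture Notes in Econom. and Math. Systems 134, pages 56--65. Springer, Berlin, 1976.

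\bibitem{craig1955}
E.~J. Craig.
\newblock The $N$-step iteration procedures.
\newblock {\em J. Math. and Phys.}, 34:64--73, 1955.

\bibitem{du2023}
K.~Du, J.-J. Fan, X.-H. Sun, F.~Wang, and Y.-L. Zhang.
\newblock On Krylov subspace methods for skew-symmetric and shifted skew-symmetric linear systems.
\newblock arXiv:2307.16460, 2023.

\bibitem{du2024}
K.~Du, J.-J. Fan, and F.~Wang.
\newblock Obtaining the pseudoinverse solution of singular range-symmetric linear systems with GMRES-type methods.
\newblock arXiv:2401.11788, 2024.

\bibitem{eisenstat1983}
S.~C. Eisenstat.
\newblock A note on the generalized conjugate gradient method.
\newblock {\em SIAM J. Numer. Anal.}, 20(2):358--361, 1983.

\bibitem{eisenstat2015}
S.~C. Eisenstat.
\newblock Equivalence of Krylov subspace methods for skew-symmetric linear systems.
\newblock arXiv:1512.00311, 2015.

\bibitem{freund1990}
R.~Freund.
\newblock On conjugate gradient type methods and polynomial preconditioners for a class of complex non-Hermitian matrices.
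\newblock {\em Numer. Math.}, 57:285--312, 1990.

\bibitem{greif2016}
C.~Greif, C.~C. Paige, D.~Titley-Peloquin, and J.~M. Varah.
\newblock Numerical equivalences among Krylov subspace algorithms for skew-symmetric matrices.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 37(3):1071--1087, 2016.

\bibitem{greif2009}
C.~Greif and J.~M. Varah.
\newblock Iterative solution of skew-symmetric linear systems.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 31(2):584--601, 2009.

\bibitem{hageman1980}
L.~A. Hageman, F.~T. Luk, and D.~M. Young.
\newblock On the equivalence of certain iterative acceleration methods.
\newblock {\em SIAM J. Numer. Anal.}, 17(6):852--873, 1980.

\bibitem{higgins2026}
A.~J. Higgins, L.~O. Reed, and D.~B. Szyld.
\newblock Near-optimal convergence of Widlund's method and numerical exploration of different implementations.
\newblock arXiv:2611.23829, 2026.

\bibitem{idema2023}
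R.~Idema and C.~Vuik.
\newblock A comparison of Krylov methods for shifted skew-symmetric systems.
\newblock arXiv:2304.04092, 2023.

\bibitem{jiang2007}
E.~Jiang.
\newblock Algorithm for solving shifted skew-symmetric linear system.
\newblock {\em Front. Math. China}, 2(2):227--242, 2007.

\bibitem{paige1975}
C.~C. Paige and M.~A. Saunders.
\newblock Solution of sparse indefinite systems of linear equations.
\newblock {\em SIAM J. Numer. Anal.}, 12(4):617--629, 1975.

\bibitem{paige1982}
C.~C. Paige and M.~A. Saunders.
\newblock LSQR: An algorithm for sparse linear equations and sparse least squares.
\newblock {\em ACM Trans. Math. Software}, 8(1):43--71, 1982.

\bibitem{rapoport1978}
D.~Rapoport.
\newblock {\em A Nonlinear Lanczos Algorithm and the Stationary Navier--Stokes Equation}.
\newblock PhD thesis, New York University, 1978.

\bibitem{szyld1993}
D.~B. Szyld and O.~B. Widlund.
\newblock Variational analysis of some conjugate gradient methods.
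\newblock {\em East-West J. Numer. Math.}, 1:51--74, 1993.

\bibitem{widlund1978}
O.~Widlund.
\newblock A Lanczos method for a class of nonsymmetric systems of linear equations.
\newblock {\em SIAM J. Numer. Anal.}, 15(4):801--812, 1978.

\end{thebibliography}
}
\end{document}
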